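\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Branching Cannot Replace Lifting:\\ The Size of Mixed-Integer Semidefinite Certificates for Sparse PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-integer semidefinite methods certify a sparse principal component by combining a convex relaxation with a search tree. We determine how these two resources trade off. Consider $n$ samples of $p$ features from the spiked covariance model with sparsity $k$, where $k\log p\ll n\le p$. For \emph{every} semidefinite formulation of size below $\exp(k^2/n)$, \emph{every} branch-and-cut tree on the support variables needs $(p/n)^k$ leaves to reach a constant optimality gap. The simplest formulation already attains this number, and above size $\exp(k^2/n)$ a single node suffices. We also allow the relaxation at each leaf to be redesigned after seeing the data, using $b$ bits of information. The optimal number of leaves is then $(p/\max\{n,b/n\})^k$. These statements are sharp up to powers of $\log p$ inside the parentheses. The lower bounds need no complexity assumption and apply to any data matrix perturbed by Gaussian noise. They rest on a large-deviation theorem for small semidefinite relaxations of an arbitrary large family of supports.
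\end{abstract}

\noindent\textbf{Keywords:} Sparse PCA, Mixed-Integer Semidefinite Optimization, Branch-and-Cut, Extended Formulations

\section{Introduction}

A sparse principal component is easy to interpret, but it is hard to know whether a better one exists. Given data $A\in\R^{n\times p}$ and $\Sigma=A^\top A/n$, sparse principal component analysis (PCA) is the problem
\begin{equation}\label{spca}
\OPT:=\max_{x\in\mathcal X}\ x^\top\Sigma x,\qquad \mathcal X:=\{x\in\R^p:\|x\|_2=1,\ \|x\|_0\le k\}.
\end{equation}
Heuristics supply feasible points. An exact method must also prove an upper bound on $\OPT$.

Bertsimas, Cory-Wright and Pauphilet \cite{BCP} wrote Problem \eqref{spca} as a mixed-integer semidefinite optimization problem (MISDO), in which a matrix $X$ stands for $xx^\top$ and a binary vector $z$ stands for the support. Their work offers two ways to improve a bound. One can \emph{branch} on $z$, or one can \emph{lift}, that is, add variables and valid conic constraints. In their experiments, branching settles instances with $k=5$ and usually stalls at $k=20$, where a strengthened relaxation often gives much smaller gaps. This raises three questions:
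\begin{itemize}\itemsep0em
\item Could a better formulation make the search tree small?
\item Could better disjunctions and cuts do so?
\item Could one gain by designing a new relaxation for each node after inspecting the data?
\end{itemize}
We answer these questions jointly for noisy data.

\subsection{Background and Literature Review}

\paragraph{Exact Methods and Relaxations:} The basic semidefinite relaxation is due to d'Aspremont et al.\ \cite{dA07}, and others appear in \cite{dA08,CL}. Berk and Bertsimas \cite{BB} designed a specialized branch-and-bound method. MISDO formulations were developed in \cite{BCP} and by Li and Xie \cite{LX}. These works leave open how far the approach can be pushed.

\paragraph{Lower Bounds on Random Data:} About $k\log p$ samples identify a sparse spike, whereas known efficient methods need about $\min\{k^2,p\}$. Berthet and Rigollet \cite{BR} related this gap to the planted clique conjecture. Unconditional lower bounds are known for the basic relaxation \cite{KNV}, for sums of squares of degree four \cite{MW} and degree $p^{\epsilon}$ \cite{PR}, and for low-degree polynomial tests. For the related task of certifying restricted isometry, such tests predict a cost of roughly $\exp(k^2/n)$ \cite{DKWB}, which an algorithm of Koiran and Zouzias \cite{KZ} attains. These lower bounds do not address search trees chosen with knowledge of the data.

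\paragraph{Lower Bounds for All Formulations:} Lee, Raghavendra and Steurer \cite{LRS} proved superpolynomial worst-case lower bounds for general semidefinite formulations. Exponential and nearly exponential bounds followed recently \cite{OAI,KL,BI}. In particular, Kothari and Lin \cite{KL} factorize smoothed matrix-valued functions while controlling their Fourier moments. Our Theorem \ref{smooth} is a Gaussian tool of the same kind. We prove the form that we need and claim no priority for the principle. Brown-Cohen and Raghavendra \cite{BCR} treat linear formulations of random constraint satisfaction problems. In all of these results, one convex set is fixed before the instance is seen.

\paragraph{Lower Bounds for Search Trees:} Exponential lower bounds for general disjunctions are known for specific linear formulations \cite{DDM,GP}. Cevallos, Weltge and Zenklusen \cite{CWZ} bound the number of integer variables in small mixed-integer linear formulations. We know of no published bound on tree size that holds on random data for all semidefinite formulations.

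\subsection{Contributions and Structure}

Our main contribution is to determine the number of leaves in a certificate as a function of the size of its relaxations and of their dependence on the data.
\begin{itemize}\itemsep0em
\item In Section \ref{sec:model}, we define three types of certificate and state the lower bound.
\item In Section \ref{sec:node}, we show that a small relaxation of any large family of supports gives a good bound only with extremely small probability. The family need have no symmetry or product structure. We handle this by building a spike from martingale differences.
\item In Section \ref{sec:tree}, we pass from nodes to trees. In particular, we reduce arbitrary disjunctions and cuts on $z$ to a short list of variable fixings.
\item In Section \ref{sec:upper}, we construct matching certificates. Section \ref{sec:ext} gives two extensions and describes what remains open.
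\end{itemize}

\paragraph{Notation:} We write $S^r_+$ for the cone of $r\times r$ positive semidefinite (PSD) matrices, $\gamma$ for standard Gaussian measure, and $z(x)$ for the indicator vector of the support of $x$. For a random matrix or matrix function $f$, we let $\|f\|_2^2=\E\|f\|_F^2$. A prime on a random object denotes an independent copy. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

\section{Mixed-Integer Semidefinite Certificates}\label{sec:model}

We describe the certificates in Section \ref{sec:types} and state our main result in Section \ref{sec:main}.

\subsection{Three Types of Certificate}\label{sec:types}

A convex set has \emph{size at most $r$} if it is a projection of a set defined by linear equations and one $r\times r$ linear matrix inequality. Linear and second-order cone constraints are included as diagonal blocks. A \emph{node} is a pair $(\mathcal F,\mathcal K)$, where $\mathcal F\subseteq\mathcal X$ and $\mathcal K$ is a convex set containing $xx^\top$ for all $x\in\mathcal F$. Its size is that of $\mathcal K$, and its \emph{bound} is $\sup_{X\in\mathcal K}\ip{\Sigma}{X}$.

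Each of the following is a certificate of $\OPT\le u$ with $N$ leaves. In each case, the objects described as fixed may not depend on the noise in the data. Everything else may depend on the data arbitrarily, and we do not charge for the effort of finding it.

\paragraph{Type I (arbitrary disjunctions and cuts on the support):} Fix a set $\mathcal Q$ of size at most $r$ that contains $(xx^\top,z(x))$ for every $x\in\mathcal X$. A certificate is a cover of $\{z(x):x\in\mathcal X\}$ by convex sets $\mathcal C_1,\dots,\mathcal C_N$ such that
\[
\sup\{\ip{\Sigma}{X}:(X,z)\in\mathcal Q,\ z\in\mathcal C_i\}\le u\qquad\text{for all }i.
\]
This includes trees of any depth, with any disjunctions on $z$ and any cuts in $z$ that are valid for the supports at a node. Outer-approximation cuts implied by $\mathcal Q$ are included as well.

\paragraph{Type II (arbitrary integer variables):} Fix a set $\mathcal Q$ of size at most $r$ that contains a point $(xx^\top,w(x))$ for every $x\in\mathcal X$. Also fix $q$ disjunctions, where $1\le q\le r$. Each is a pair of linear inequalities, called its \emph{terms}, such that each point $(xx^\top,w(x))$ satisfies at least one. A certificate is a binary tree of these disjunctions in which, at each leaf, $\ip{\Sigma}{X}\le u$ holds on $\mathcal Q$ intersected with the terms on the path. This includes ordinary branching on any $q$ binary variables, whatever they represent.

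\paragraph{Type III (data-dependent relaxations):} Fix a library of at most $e^b$ nodes, each of size at most $r$. A certificate is a selection of $N$ nodes whose sets $\mathcal F$ cover $\mathcal X$ and whose bounds are at most $u$. Thus each leaf can have its own formulation, specified by about $b$ bits of its own. These bits could record an approximate optimal solution, spatial branching decisions, or a selection of cuts. The formulation could then be a sum-of-squares lift of the resulting system.

\subsection{A Lower Bound for Every Formulation}\label{sec:main}

\begin{theorem}\label{main}
There is an absolute constant $C_0$ such that the following holds with $\Lambda=C_0\log^6p$. Let $p\ge3$, $k\le\min\{n,p\}$ and $u\ge1$. Let $A=A_0+Z$, where $A_0$ is any fixed matrix and $Z$ has independent standard Gaussian entries. Suppose that
\begin{equation}\label{hyp}
\log(rp)\le \frac{k^2}{\Lambda nu^2},\qquad\text{and set}\qquad p_*:=\Lambda\max\Big\{nu^2,\ \frac{ub}{n}\Big\},
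\end{equation}
with $b=0$ for Types I and II. For any choice of the fixed objects, with probability at least $1-p^{-k}$, every certificate of $\OPT\le u$ satisfies
\[
N\ge (p/p_*)^{k}\quad\text{(Types I and III)},\qquad N\ge (p/p_*)^{k/\log_2(4q)}\quad\text{(Type II)}.
\]
\end{theorem}

\begin{remark}\label{spiked}
In the \emph{spiked covariance model}, the rows of $A$ are independent $\mathcal N(0,I+\theta vv^\top)$ vectors, where $v\in\mathcal X$ and $\theta\ge0$ is fixed. Then $A=\sqrt\theta\,hv^\top+Z$ for an independent Gaussian vector $h$, so the theorem applies after conditioning on $h$. If $n\ge Ck\log p$, then $\OPT\le2(1+\theta)$ with high probability. A certificate with any constant relative gap therefore has constant $u$. The lower bound holds even if the formulation is designed with knowledge of $v$.
\end{remark}

\begin{remark}
Let $u$ be constant and $k\le n\le\min\{k^2,p\}/p^{\epsilon}$ for a fixed $\epsilon>0$. The Type II bound shows that every polynomial-size mixed-binary semidefinite formulation needs $2^{\Omega(k)}$ leaves under variable branching.
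\end{remark}

\section{A Large-Deviation Bound for a Single Node}\label{sec:node}

A tree selects its leaves after seeing the data, so it is not enough to show that each node usually fails. We need a probability small enough for a union bound over all candidate leaves. Section \ref{sec:pseudo} constructs nearly feasible points for an arbitrary relaxation. Section \ref{sec:spike} constructs a spike adapted to an arbitrary family of supports. Section \ref{sec:ld} combines them.

\subsection{Nearly Feasible Points for Arbitrary Relaxations}\label{sec:pseudo}

On a Gaussian space $(\R^d,\gamma)$, let $U_\rho f(y)=\E f(\rho y+\sqrt{1-\rho^2}\,Z)$. This operator is a self-adjoint contraction on $L^2(\gamma)$, and it multiplies the Hermite component of degree $j$ by $\rho^j$. We prove the following in Appendix \ref{app}.

\begin{theorem}\label{smooth}
Let $T=2^J$ with $J\ge1$ an integer, and let $D=16J^2T$. For every bounded measurable $a:\R^d\to S^r_+$, there is a matrix polynomial $S$ of degree at most $D$, PSD at every point, such that
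\[
\|U_{1/24}\,a-S\|_2\le40\sqrt r\,(5/6)^T\|a\|_2 .
\]
\end{theorem}

For $W\in\R^d$, let $\ell_W$ be the orthogonal projection of $y\mapsto e^{\ip Wy-\|W\|^2/2}$ onto polynomials of degree at most $D$. Let $\exp_D(t)=\sum_{j\le D}t^j/j!$, which is positive because $D$ is even. For every polynomial $S$ of degree at most $D$, the Hermite expansion gives
\begin{equation}\label{ell}
\E[\ell_W(Z)S(Z)]=\E S(Z+W),\qquad \E[\ell_{W_1}\ell_{W_2}]=\exp_D\ip{W_1}{W_2},\qquad U_\rho\ell_W=\ell_{\rho W}.
\end{equation}
Using these polynomials as signed weights is the pseudo-calibration method of Barak et al.\ \cite{BHK}.

\begin{lemma}\label{near}
Let $\omega$ be a random element of a finite set, with associated $W_\omega\in\R^d$ and $B_\omega\in S^r_+$. Put $\chi=\E\exp_D(24^2\ip{W_\omega}{W_{\omega'}})$. There are a probability measure $\nu$ on the same set and a measurable function $\eta\ge0$ such that
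\[
\E_\omega[\ell_{W_\omega}(y)B_\omega]+\eta(y)\,\E_{\nu}[B_\omega]\succeq0\quad\text{for all }y,\qquad \E\,\eta(Z)\le40r^2(5/6)^T\sqrt\chi .
\]
\end{lemma}

\begin{proof}
Restrict to the span of the ranges of the $B_\omega$. As in \cite{KW}, choose $\nu$ to maximize $\log\det\E_\nu B_\omega$, and apply a congruence so that $\E_\nu B_\omega=I$. First-order optimality gives $\tr B_\omega\le r$ for every $\omega$.

Put $M=\E_\omega[\ell_{W_\omega}B_\omega]$ and $\widetilde M=\E_\omega[\ell_{24W_\omega}B_\omega]$. By \eqref{ell}, $M=U_{1/24}\widetilde M$ and $\|\widetilde M\|_2^2\le r^2\chi$. Let $a(y)$ be the projection onto the negative eigenspace of $M(y)$, and let $\eta=-\ip{M}{a}$. Then $M+\eta I\succeq0$ and $\|a\|_2\le\sqrt r$. Take $S$ from Theorem \ref{smooth}. By \eqref{ell},
\[
\E\ip{\widetilde M}{S}=\E\ip{B_\omega}{S(Z+24W_\omega)}\ge0 .
\]
Hence $\E\eta=-\E\ip{\widetilde M}{U_{1/24}a}\le\|\widetilde M\|_2\|U_{1/24}a-S\|_2$, which gives the claim.
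\end{proof}

\subsection{A Martingale Spike for an Arbitrary Family of Supports}\label{sec:spike}

Fix $k$ disjoint blocks of $\lfloor p/k\rfloor$ coordinates each. A \emph{transversal} is a vector $x=k^{-1/2}\sum_{i=1}^ke_{j_i}$ with $j_i$ in block $i$. Throughout, we set
\[
\delta:=1/\log_2p .
\]
Let $x$ be uniform on a nonempty family $\mathcal F$ of transversals, and let $\pi_i(j)=\Pr[j_i=j\mid j_1,\dots,j_{i-1}]$. Given an integer $m\ge2$, call step $i$ \emph{light} if $\pi_i(j_i)\le1/m$. We say that $\mathcal F$ is \emph{$m$-rich} if the expected number of light steps is at least $\delta k$.

\begin{lemma}\label{rich}
If $|\mathcal F|\ge(4m)^k$, then $\mathcal F$ is $m$-rich.
\end{lemma}

\begin{proof}
Given the past, fewer than $m$ values of $j$ have $\pi_i(j)>1/m$. The conditional entropy of $j_i$, in bits, is therefore at most $1+\log_2m+\Pr[i\text{ is light}]\log_2p$. These entropies sum to $\log_2|\mathcal F|\ge k(2+\log_2m)$.
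\end{proof}

The members of a rich family may be strongly correlated, in which case a spike along $x$ is easy to detect. We plant only the unpredictable part of $x$. Define $\tilde\pi_i(j)=\pi_i(j)\mathbf 1[\pi_i(j)\le1/m]$ and
\[
\psi_i=\mathbf 1[i\text{ is light}]\,e_{j_i}-\tilde\pi_i,\qquad \psi=\psi(x)=\sum_{i=1}^k\psi_i .
\]

\begin{lemma}\label{mart}
Let $\mathcal F$ be $m$-rich, and put $\Xi=\ip{\psi}{\psi'}$ and $V=k/m+D$. Then
\[
\E\ip{\psi}{x}\ge\frac{\delta\sqrt k}2,\qquad \E\,\Xi^{2i}\le\frac{30k}{m}\,(240\,iV)^{i-1}\quad\text{for }1\le i\le D .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\ip{\psi_i}{e_{j_i}}=\mathbf 1[i\text{ is light}](1-\pi_i(j_i))$ and $m\ge2$.

Since the blocks are disjoint, $\Xi=\sum_i\ip{\psi_i}{\psi_i'}$. Given the past, $\psi_i$ has mean zero, squared norm at most $2$, and covariance $\operatorname{Diag}(\tilde\pi_i)-\tilde\pi_i\tilde\pi_i^\top$. This covariance has trace at most $1$ and operator norm at most $1/m$. Given both pasts, $\ip{\psi_i}{\psi_i'}$ thus has mean zero, absolute value at most $2$, and variance at most $1/m$. Put $\sigma=k/m$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\E e^{t\Xi}\le e^{t^2\sigma}$ for $|t|\le1/2$. Consequently,
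\[
\E\,\Xi^{2i}\le(2i)!\,t^{-2i}\,\E[\cosh(t\Xi)-1]\le(2i)^{2i}\,t^{2-2i}\,\sigma e^{t^2\sigma}.
\]
Take $t^2=i/(\sigma+4i)$. Since $i^2\le e^i$ and $4e^2\le30$, the right side is at most $30\sigma(30i(\sigma+4i))^{i-1}$. Finally, $\sigma+4i\le8V$.
\end{proof}

\subsection{The Probability That a Node Can Be Pruned}\label{sec:ld}

\begin{theorem}\label{node}
Let $(\mathcal F,\mathcal K)$ be a fixed node of size at most $r$, where $\mathcal F$ is $m$-rich, and let $u\ge1$. Let $T=2^J$ be the least power of two exceeding $C\log(rnp)$, and let $D=16J^2T$. If
\begin{equation}\label{cond}
nu^2(k/m+D)\le c\,\delta^4k^2,
\end{equation}
then for every fixed $A_0$ and $A=A_0+Z$,
\[
\Pr\Big[\sup_{X\in\mathcal K}\ip{\Sigma}{X}\le u\Big]\le\exp(-c\,\delta^4\,nkm/u).
\]
\end{theorem}

\begin{remark}
A product family with $m$ choices in each block involves only $nkm$ entries of $A$. Up to the factor $\delta^4/u$, the exponent is the total number of random variables that the node sees.
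\end{remark}

\begin{proof}
\emph{Step 1: a symmetric convex event.} Define
\[
\mathcal H=\Big\{H\in\R^{n\times p}:\ \exists X\in\mathcal K,\ Y\ \text{ with }\ \tr Y=n,\ \begin{pmatrix}Y&H\\H^\top&X\end{pmatrix}\succeq0\Big\}.
\]
This set is symmetric about the origin and has size at most $r+n+p$. It contains $gx^\top$ whenever $x\in\mathcal F$ and $\|g\|^2=n$. Let
\[
\mathcal G=\{\hat A:\ip{\hat A}{H}\le n\sqrt u\ \text{ for all }H\in\mathcal H\}.
\]
The block constraint gives $\ip AH\le(\tr Y)^{1/2}\ip{A^\top A}{X}^{1/2}$, so the event in the theorem implies $A\in\mathcal G$. The set $\mathcal G$ is closed, convex and symmetric. For such sets, Anderson's inequality \cite{And} states that $\gamma(\mathcal G-A_0)\le\gamma(\mathcal G)$. It therefore suffices to bound $\gamma(\mathcal G)$. We also note that
\begin{equation}\label{valid}
\|\hat Ax\|^2\le nu\qquad\text{for all }\hat A\in\mathcal G,\ x\in\mathcal F .
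\end{equation}

\emph{Step 2: two moment estimates.} Let $\omega=(g,x)$ be uniform on $\{\pm1\}^n\times\mathcal F$, and set
\[
\lambda=\frac{6\sqrt u}{\delta},\qquad W_\omega=\frac{\lambda}{\sqrt k}\,g\,\psi(x)^\top,\qquad s=\frac{\lambda^4n}{2k^2}.
\]
Then $\ip{W_\omega}{W_{\omega'}}=\lambda^2\ip g{g'}\Xi/k$. By \eqref{cond}, $sV$ is as small an absolute constant as we wish. The odd moments of $\ip g{g'}$ vanish, and $\E\ip g{g'}^{2i}\le(2i-1)!!\,n^i$. Lemma \ref{mart} and $i^i\le e^ii!$ give
\[
\chi\le\sum_{2i\le D}\frac{(24^4s)^i\,\E\Xi^{2i}}{i!}\le\sum_{i\ge0}(24^4\cdot240e\,sV)^i\le2 .
\]
Next, define $\kappa(x,x')=\E_{g,g'}\big[\ip g{g'}\exp_D\ip{W_\omega}{W_{\omega'}}\big]$. The same moment bounds give
\[
|\kappa|\le\frac{\lambda^2n}{k}\sum_{2i+1\le D}\frac{s^i|\Xi|^{2i+1}}{i!}.
\]
By Lemma \ref{mart}, $\|\Xi^{2i+1}\|_2\le\sqrt{30k/m}\,(240(2i+1)V)^i$. Summing the geometric series with ratio $720e\,sV\le1/2$ yields
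\begin{equation}\label{kappa}
\|\kappa\|_2^2\le\kappa_0^2:=\frac{120\lambda^4n^2}{km}.
\end{equation}

\emph{Step 3: a direction that separates $Z$ from $\mathcal G$ on average.} For each $\omega$, choose values of the auxiliary variables that witness $gx^\top\in\mathcal H$. Let $B_\omega$ be the resulting value of the matrix inequality, with an extra diagonal entry equal to $1$. Lemma \ref{near} and the choice of $T$ supply $\nu$ and $\eta$ with $\E\eta\le1/2$. Define
\[
\zeta(y)=\E_\omega[\ell_{W_\omega}(y)],\qquad H(y)=\E_\omega[\ell_{W_\omega}(y)\,gx^\top],\qquad H_\nu=\E_\nu[gx^\top]\in\mathcal H .
\]
Fix $y$ and $t>\eta(y)$, and give each $\omega$ the signed weight $\Pr[\omega]\ell_{W_\omega}(y)+t\nu(\omega)$. The weighted sum of the $B_\omega$ dominates $(t-\eta(y))\E_\nu B_\omega$. The extra entry shows that the total weight $\zeta(y)+t$ is positive. After normalization, the weighted combination of the witnesses satisfies the matrix inequality and, being an affine combination, all the equations. Thus
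\[
\frac{H(y)+tH_\nu}{\zeta(y)+t}\in\mathcal H .
\]
Using $-H_\nu\in\mathcal H$ and letting $t\downarrow\eta(y)$, we obtain
\[
\ip{\hat A}{H(y)}\le n\sqrt u\,(\zeta(y)+2\eta(y))\qquad\text{for all }y\text{ and all }\hat A\in\mathcal G .
\]
By \eqref{ell} and Lemma \ref{mart}, $\E\zeta(Z)=1$ and
\[
\E\ip{Z}{H(Z)}=\E\ip{W_\omega}{gx^\top}\ge\lambda n\delta/2=3n\sqrt u .
\]
Let $\hat A(Z)$ be the point of $\mathcal G$ nearest to $Z$, and let $\Delta=Z-\hat A(Z)$. Subtracting the last two displays in expectation gives
\begin{equation}\label{sep}
\E\ip{\Delta}{H(Z)}\ge n\sqrt u .
\end{equation}

\emph{Step 4: the distance to $\mathcal G$ is large.} The matrix $H(Z)$ may be large in directions shared by many members of $\mathcal F$. However, \eqref{valid} keeps $\Delta$ small in those directions. To use this, put
\[
\Phi=\E\,xx^\top,\qquad \Omega=I+\alpha\Phi,\qquad \sqrt\alpha=\frac{n}{4\kappa_0}.
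\]
By \eqref{valid}, $\E\tr(\Delta\Phi\Delta^\top)=\E\|\Delta x\|^2\le2n+2nu\le4nu$. The eigenvalues $\phi_j$ of $\Phi$ sum to one, so
\[
\E(x^\top\Omega^{-1}x')^2=\sum_j\frac{\phi_j^2}{(1+\alpha\phi_j)^2}\le\frac1{4\alpha}.
\]
Together with \eqref{ell} and \eqref{kappa}, this gives
\[
\E\tr\big(H(Z)\Omega^{-1}H(Z)^\top\big)=\E[\kappa(x,x')\,x^\top\Omega^{-1}x']\le\frac{\kappa_0}{2\sqrt\alpha}.
\]
Applying Cauchy--Schwarz to \eqref{sep} with weight $\Omega$, we find that
\[
n^2u\le\big(\|\Delta\|_2^2+4\alpha nu\big)\frac{\kappa_0}{2\sqrt\alpha}=\frac{2\kappa_0^2}{n}\|\Delta\|_2^2+\frac{n^2u}{2}.
\]
Hence $\|\Delta\|_2^2\ge n^3u/(4\kappa_0^2)\ge c\,\delta^4nkm/u$.

Talagrand's inequality \cite{Tal} states that the squared quadratic Wasserstein distance from a measure to $\gamma$ is at most twice its relative entropy. If $\gamma(\mathcal G)>0$, we apply it to $\gamma$ conditioned on $\mathcal G$ and get $\|\Delta\|_2^2\le2\log(1/\gamma(\mathcal G))$. The theorem follows.
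\end{proof}

\section{From Nodes to Search Trees}\label{sec:tree}

We now prove Theorem \ref{main}. For each type, we show that a small certificate forces some node from a short, fixed list to have a small bound.

\subsection{Choice of Parameters and Data-Dependent Relaxations}

We may assume that $p_*<p$. Put $m=\lfloor p_*/(16k)\rfloor$. Since $n\ge k$, for large $C_0$ we have $m\ge2$ and $km\ge p_*/32$. The number of transversals is
\begin{equation}\label{count}
\lfloor p/k\rfloor^k\ge\Big(\frac p{2k}\Big)^k\ge(8m)^k\,(p/p_*)^k .
\end{equation}

We apply Theorem \ref{node} with size $3r+p$ and bound $2u$. Hypothesis \eqref{hyp} implies that $u^2\Lambda\le n\le p^2$ and $\log(rp)\le p^2$. Hence $D\le C\log(rp)\log^2p$, and
\[
n(2u)^2(k/m+D)\le Ck^2\log^2p/\Lambda .
\]
Condition \eqref{cond} therefore holds for large $C_0$. The exponent $c\delta^4nkm/(2u)$ is at least $8km\log p$, because $n\ge u\Lambda$. It is also at least $2b$, because $km\ge\Lambda ub/(32n)$. We conclude that every fixed node of size at most $3r+p$ with an $m$-rich family satisfies
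\begin{equation}\label{single}
\Pr[\text{its bound is at most }2u]\le e^{-b}p^{-4km}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}, Type III]
If $N<(p/p_*)^k$, then by \eqref{count} some selected node contains more than $(8m)^k$ transversals. These form an $m$-rich family by Lemma \ref{rich}. Apply \eqref{single} and a union bound to all such nodes in the library.
\end{proof}

\subsection{Arbitrary Disjunctions and Cuts on the Support}

A Type I leaf can have an arbitrarily long description, so a direct union bound fails. We use concavity to replace it by a product family, which need not lie inside the leaf.

\begin{proof}[Proof of Theorem \ref{main}, Type I]
We identify transversals with their support vectors. The function
\[
f(z)=\sup\{\ip{\Sigma}{X}:(X,z)\in\mathcal Q\}
\]
is concave and nonnegative on the convex hull of the transversals, which is a product of simplices. Suppose that $N<(p/p_*)^k$. By \eqref{count}, some leaf contains a family $\mathcal F$ of more than $2(4m)^k$ transversals. Their mean $\bar z$ lies in the leaf, so $f(\bar z)\le u$.

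The point $\bar z$ is in the relative interior of the face of the product of simplices determined by its support. Hence $f$ is finite on that face and has an affine majorant there,
\[
\varphi(z)=\varphi_0+\sum_j\varphi_jz_j,\qquad \varphi(\bar z)=f(\bar z).
\]
Since $\varphi\ge0$ on $\mathcal F$, Markov's inequality shows that more than $(4m)^k$ members of $\mathcal F$ have $\varphi\le2u$.

In block $i$, let $\mathcal U_i$ consist of the $m$ coordinates in the support of $\bar z$ with the smallest coefficients $\varphi_j$, or all of them if there are fewer than $m$. At most $2^km^kp^{\delta k}=(4m)^k$ transversals have $j_i\notin\mathcal U_i$ in fewer than $\delta k$ blocks. Some member $(j_1,\dots,j_k)$ of $\mathcal F$ therefore has both $\varphi\le2u$ and $|\mathcal I|\ge\delta k$, where $\mathcal I=\{i:j_i\notin\mathcal U_i\}$. Define
\[
\mathcal F^*=\prod_{i\in\mathcal I}\mathcal U_i\times\prod_{i\notin\mathcal I}\{j_i\}.
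\]
For $i\in\mathcal I$ we have $|\mathcal U_i|=m$, so $\mathcal F^*$ is $m$-rich. Replacing $j_i$ by an element of $\mathcal U_i$ cannot increase $\varphi$ when $i\in\mathcal I$. Thus $f\le2u$ on $\operatorname{conv}\mathcal F^*$.

It follows that the node with family $\mathcal F^*$ and relaxation $\{X:(X,z)\in\mathcal Q,\ z\in\operatorname{conv}\mathcal F^*\}$ has bound at most $2u$. Its size is at most $r+p$. It is determined by a set of at most $km$ coordinates, so there are at most $p^{2km}$ such nodes. A union bound using \eqref{single} completes the proof.
\end{proof}

\subsection{Arbitrary Integer Variables}

A Type II path can also be very long. We walk toward the smaller subtree, as in the prover--delayer argument of \cite{PI}, and remove rare outcomes in advance so that most steps need not be recorded.

\begin{proof}[Proof of Theorem \ref{main}, Type II]
Given a family $\mathcal F$ of transversals, define $\mathcal F^+$ as follows. While some term is violated by a nonempty set of fewer than $|\mathcal F|/(4q)$ remaining members, delete these members for the first such term. Each of the $2q$ terms is used at most once, so $|\mathcal F^+|\ge|\mathcal F|/2$. This operation does not involve the data.

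Start at the root, with $\mathcal F$ the set of all transversals. If all members of $\mathcal F^+$ satisfy one term of the current disjunction, move to that child and keep $\mathcal F$. Otherwise each term is violated by at least $|\mathcal F|/(4q)$ members of $\mathcal F^+$, and these members satisfy the other term. In that case, move to a child with at most half of the current leaves, record its term, and replace $\mathcal F$ by the members of $\mathcal F^+$ that satisfy it.

The walk reaches a leaf after recording $h\le\log_2N$ terms. If $N<(p/p_*)^{k/\log_2(4q)}$, then $(4q)^h<(p/p_*)^k$. By \eqref{count}, the final family $\mathcal F^+$ has at least $(8m)^k/2\ge(4m)^k$ members, so it is $m$-rich.

Intersect $\mathcal Q$ with every term that holds throughout $\mathcal F^+$, and project onto $X$. These terms include all those on the path. We obtain a node of size at most $3r$ and bound at most $u$, which is determined by the recorded sequence. The number of sequences whose length $h$ satisfies $(4q)^h\le p^k$ is at most $p^k$. A union bound using \eqref{single} completes the proof.
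\end{proof}

\section{Matching Certificates}\label{sec:upper}

We now show that the Type I bound, the Type III bound and the size threshold in \eqref{hyp} are all sharp up to logarithmic factors.

\subsection{Three Constructions}

The first construction uses only the Boolean relaxation of \cite{BCP}. The third expresses the averaging argument of \cite{KZ} as a convex relaxation.

\begin{theorem}\label{upper}
Fix $\theta\ge0$ and $\epsilon\in(0,1)$. There is $C_1=C_1(\theta,\epsilon)$ with the following property. In the spiked covariance model with $k\ge2$ and $C_1k\log p\le n\le p$, with probability tending to one as $p\to\infty$, the bound $u=(1+\epsilon)\OPT$ has each of the following certificates:
\begin{enumerate}\itemsep0em
\item[(i)] Type I, with $r=O(p^2)$ and $N\le(C_1p/n)^k$;
\item[(ii)] Type III, for any given $b\in[n^2,np]$, with $r\le p+1$ and $N\le(C_1np\log p/b)^k$;
\item[(iii)] one fixed node, with $\log r\le C_1(1+k^2\log p/n)\log p$.
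\end{enumerate}
\end{theorem}

\begin{proof}
Let $E=\Sigma-(I+\theta vv^\top)$. We use the standard covariance estimate \cite[Sections 4.6--4.7]{Ver}: for a fixed set $\mathcal U$ of coordinates and $|\mathcal U|+\tau\le n$, with probability at least $1-2e^{-\tau}$,
\begin{equation}\label{cov}
\|E_{\mathcal U,\mathcal U}\|_{\rm op}\le C(1+\theta)\sqrt{(|\mathcal U|+\tau)/n}.
\end{equation}
Applied to the support of $v$, it gives $\OPT\ge(1-\epsilon/4)(1+\theta)$ with high probability. A bound of $(1+\epsilon/2)(1+\theta)$ is therefore sufficient.

(i) Partition the coordinates into $G=\lceil p/s\rceil\ge k$ groups of size at most $s=\lfloor c\epsilon^2n/k\rfloor$. Branch successively on whether the sum of $z$ over a group is at most $0$ or at least $1$. Stop when $k$ groups are selected or no groups remain. This tree has at most $\sum_{j\le k}\binom Gj\le(eG/k)^k$ leaves.

At each leaf, the constraints $X\succeq0$, $\tr X=1$, $X_{jj}\le z_j$ and $\sum_jz_j\le k$ confine $X$ to a union $\mathcal U$ of $k$ groups. The bound is thus at most $\lambda_{\max}(\Sigma_{\mathcal U,\mathcal U})$. Apply \eqref{cov} with $\tau=2k\log p$ to the at most $p^k$ such unions.

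(ii) Use groups of size at most $s=\lfloor b/(8nk\log p)\rfloor\ge1$. The library has one node for each union $\mathcal U$ of $k$ groups and each matrix $\tilde A$ supported on the columns $\mathcal U$ with entries in $p^{-2}\mathbb Z\cap[-p,p]$. Its family $\mathcal F$ consists of the feasible vectors supported on $\mathcal U$. Its relaxation consists of the PSD matrices of trace one supported on $\mathcal U$ that satisfy
\[
\ip{\tilde A^\top\tilde A}{X}\le\max_{x\in\mathcal F}\|\tilde Ax\|^2 .
\]
The library has at most $p^{k+4nks}\le e^b$ nodes. With high probability, all entries of $A$ lie in $[-p,p]$. For each $\mathcal U$, select the $\tilde A$ obtained by rounding those columns of $A$. By the triangle inequality, its bound is at most $(\sqrt{\OPT}+2p^{-3/2})^2$. At most $(2ep/(ks))^k$ nodes are selected.

(iii) Let $t=\max\{2,\lceil C\epsilon^{-2}k^2\log p/n\rceil\}$, which is at most $k$ for large $C_1$. Impose $X\succeq0$, $\tr X=1$ and
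\[
X+\frac{k-t}{t-1}\operatorname{Diag}(X)=\sum_{|\mathcal U|=t}Y_{\mathcal U},\qquad Y_{\mathcal U}\succeq0\text{ supported on }\mathcal U\times\mathcal U .
\]
This is valid for $X=xx^\top$. Indeed, choose a $k$-set containing the support of $x$, and take $Y_{\mathcal U}=x_{\mathcal U}x_{\mathcal U}^\top/\binom{k-2}{t-2}$ for its $t$-subsets and zero otherwise. The size is at most $p^{t+1}$. Since $\sum_{\mathcal U}\tr Y_{\mathcal U}=(k-1)/(t-1)$, every feasible $X$ satisfies
\[
\ip EX\le\frac{4k}{t}\max_{|\mathcal U|=t}\|E_{\mathcal U,\mathcal U}\|_{\rm op}\le\frac\epsilon2(1+\theta).
\]
The last inequality holds with high probability, by \eqref{cov} with $\tau=2t\log p$.
\end{proof}

\subsection{Summary and Guidelines}

For the spiked model and a fixed relative gap, Theorems \ref{main} and \ref{upper} give the following picture. Powers of $\log p$ are suppressed in the conditions on $\log r$ and in the bases of the $k$th powers.
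\begin{center}
\begin{tabular}{@{}lll@{}}\toprule
Size of the relaxations & Freedom after seeing the data & Optimal number of leaves\\\midrule
$\log r\ll k^2/n$ & any disjunctions and cuts on $z$ & $(p/n)^k$\\
$\log r\ll k^2/n$ & $b\le n^2$ bits per leaf & $(p/n)^k$\\
$\log r\ll k^2/n$ & $n^2\le b\le np$ bits per leaf & $(np/b)^k$\\
$\log r\gg k^2/n$ & none needed & $1$\\\bottomrule
\end{tabular}
\end{center}
Here we take $r\ge Cp^2$ and $b\ge k\log p$, so that the nodes of construction (i) are available. We draw two conclusions.
\begin{itemize}\itemsep0em
\item There is no gradual exchange between formulation size and tree size. For example, let $k=p^{0.3}$ and $n=p^{0.5}$. Every formulation of size $\exp(p^{0.09})$ needs $p^{(1/2-o(1))k}$ leaves when branching on $z$, as does the Boolean relaxation. A formulation of size $\exp(p^{0.11})$ needs one node, and it is far smaller than any of those trees.
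\item Side information helps only in large amounts. To halve the exponent $k\log(p/n)$, each leaf must receive about $n\sqrt{np}$ bits about the data. An optimal support carries only $O(k\log p)$ bits.
\end{itemize}

\section{Two Extensions and the Remaining Gaps}\label{sec:ext}

\subsection{Non-Negative Sparse PCA}

All transversals are non-negative. Theorem \ref{main} therefore remains true when the relaxations need only be valid for, and the leaves need only cover, the vectors $x\ge0$. It thus applies to the doubly non-negative formulation proposed in \cite{BCP} and to every strengthening that satisfies \eqref{hyp}.

\subsection{Formulations in the Sample Space}

Some formulations \cite{dA08,LX} replace $X$ by matrices $P_j$ that stand for $z_jgg^\top/n$, where $\|g\|^2=n$. They maximize $\sum_jA_j^\top P_jA_j/n$, where $A_j$ is the $j$th column of $A$. The Type I and III bounds hold for these formulations too. In the proof of Theorem \ref{node}, let $\mathcal H$ consist of the matrices with columns $H_j$ such that
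\[
\begin{pmatrix}nP_j&H_j\\H_j^\top&t_j\end{pmatrix}\succeq0\quad\text{for all }j,\qquad\sum_jt_j=1,
\]
for some $t$ and some feasible $(P_j)$. This set is symmetric, has size at most $r+p(n+1)$, and contains every $gx^\top$ with $x\in\mathcal F$ and $\|g\|^2=n$. By Cauchy--Schwarz, a node bound of $u$ implies $\ip AH\le n\sqrt u$ on $\mathcal H$. The proof uses no other property of $\mathcal H$.

\subsection{What Is Not Covered}

We have not shown that the Type II exponent is sharp. We also do not treat unrestricted dense disjunctions or data-dependent cuts in a large lifted space, such as that of all products $z_iz_j$, beyond the information limit of Type III. Finally, Theorem \ref{main} is asymptotic and requires $u$ to be well below $k/\sqrt n$, in units of the noise variance. It is consistent with the small gaps reported in \cite{BCP} for small $k$ and strongly correlated features.

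\appendix
\section{Approximating a Smoothed PSD Function by a PSD Polynomial}\label{app}

We prove Theorem \ref{smooth}. Choose $\rho\in(0,1)$ with $\rho^{2T}=1/24$, and put $P=U_\rho$, so that $P^{2T}=U_{1/24}$. We split a smoothed function into a nearly polynomial part and small PSD remainders, and then split the remainders again.

\begin{lemma}\label{split}
For every bounded measurable PSD function $a$, there are bounded PSD functions $s(a)$ and $e_0(a),\dots,e_J(a)$ such that
\[
P^Ta=s(a)+\sum_{j=0}^JP^{T-2^j}e_j(a),
\]
and the following hold:
\begin{enumerate}\itemsep0em
\item[(a)] $\|e_0(a)\|_2\le2^{-1/2}\|a\|_2$;
\item[(b)] $\|e_j(a)\|_2\le\exp(-2\cdot2^j)\|a\|_2$ for $j\ge1$;
\item[(c)] $s(a)$ is within $L^2$ distance $3\sqrt r\,2^{-4T}\|a\|_2$ of an everywhere PSD polynomial of degree at most $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors. For a matrix function $f$, write
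\[
f_t(y,\xi)=f\Big(\rho^ty+\sqrt{1-\rho^2}\sum_{i=1}^t\rho^{i-1}\xi_i\Big).
\]
Let $\beta_j=8j^22^j$. Let $\Pi_j$ be the entrywise orthogonal projection onto total degree at most $\beta_j$ in $\xi_1,\dots,\xi_{2^j}$, with the other variables held fixed. These projections commute. With $R=a^{1/2}$, define
\[
s_j=\E_\xi\big[(\Pi_0\cdots\Pi_jR_{2^j})^2\big],\qquad e_j=\E_\xi\big[(\Pi_0\cdots\Pi_{j-1}(1-\Pi_j)R_{2^j})^2\big].
\]
These functions are PSD. Orthogonality gives $s_0+e_0=Pa$ and $s_j+e_j=P^{2^{j-1}}s_{j-1}$ for $j\ge1$. In particular, they are bounded, and the stated identity follows with $s(a)=s_J$.

We will use the following consequence of the Hermite addition formula. Suppose that $f$ has pure Hermite degree $h$. Assign $h$ objects independently to $y$ with probability $\rho^{2t}$, and to $\xi_i$ with probability $(1-\rho^2)\rho^{2(i-1)}$. The component of $f_t$ with prescribed degrees in $y,\xi_1,\dots,\xi_t$ has squared norm equal to $\|f\|_2^2$ times the probability of those counts. Components arising from different $h$ are orthogonal.

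(a) We first recall the Powers--St{\o}rmer-type inequality $\tr(R-Q)^4\le\|R^2-Q^2\|_F^2$ for PSD matrices $R,Q$. To verify it, let $w$ be a unit eigenvector of $R-Q$ with eigenvalue $\mu$. Then
\[
|w^\top(R^2-Q^2)w|=|\mu|\,w^\top(R+Q)w\ge\mu^2 ,
\]
and we square and sum over an eigenbasis.

Now fix $y$ and put $Q=(\E_\xi R_1^2)^{1/2}$. Since $\beta_0=0$, the matrix $e_0$ is the variance $\E_\xi(R_1-\E_\xi R_1)^2$. Thus $e_0\preceq Q^2$ and $e_0\preceq\E_\xi(R_1-Q)^2$. Hence
\[
\tr e_0^2\le\E_\xi\tr(R_1-Q)^4\le\E_\xi\|R_1^2-Q^2\|_F^2=\E_\xi\tr R_1^4-\tr Q^4\le\E_\xi\tr R_1^4-\tr e_0^2 .
\]
Averaging over $y$ proves (a).

(b) Let $Lf=\Pi_0\cdots\Pi_{j-1}(1-\Pi_j)f_{2^j}$. A component retained by $L$ assigns more than $\beta_j$ objects to $\xi_1,\dots,\xi_{2^j}$, but at most $\beta_{j-1}$ of them to the first half. Each such object falls in the first half with conditional probability at least $1/2$. Since $\beta_j/2-\beta_{j-1}\ge4j2^j$, Hoeffding's inequality gives
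\[
\|Lf\|_2^2\le\exp\Big(-\frac{2(\beta_j/2-\beta_{j-1})^2}{\beta_j}\Big)\|f\|_2^2\le\exp(-4\cdot2^j)\|f\|_2^2 .
\]
Because the projections act only on $\xi$, we also have $\E_\xi[(Lf)^*Lf]\preceq P^{2^j}(f^*f)$, including for complex $f$.

Consider the $L^2$-valued function $F(w)=L(a^w)\,e_j^{1-w}$ on the strip $0\le\operatorname{Re}w\le1$, with matrix powers set to zero on kernels. It is bounded and continuous, and it is holomorphic in the interior. On $\operatorname{Re}w=0$, its norm is at most $\|e_j\|_2$. On $\operatorname{Re}w=1$, its norm is at most $\exp(-2\cdot2^j)\|a\|_2$. The three-lines theorem gives
\[
\|e_j\|_2^2=\|F(1/2)\|_2^2\le\|e_j\|_2\,\exp(-2\cdot2^j)\|a\|_2 .
\]

(c) Put $\beta=\beta_J$ and $\Gamma=\Pi_0\cdots\Pi_JR_T$. View $\Gamma$ as a function of $y$ with values in the Hilbert space of matrix functions of $\xi$. Let $\Gamma^{(i)}$ be its component of degree $i$ in $y$. Its degree in $\xi$ is at most $\beta$, so
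\[
\|\Gamma^{(i)}\|_2^2\le\max_{h\le\beta}\binom{h+i}{i}24^{-i}\|R\|_2^2\le2^\beta12^{-i}\|R\|_2^2 .
\]
Gaussian hypercontractivity \cite{Jan} states that $\|f\|_4\le3^{i/2}\|f\|_2$ for a polynomial of degree $i$. By Minkowski's inequality, this also holds for Hilbert-valued polynomials. The tail $\Gamma^>=\sum_{i>\beta}\Gamma^{(i)}$ therefore satisfies
\[
\|\Gamma^>\|_4\le\sum_{i>\beta}2^{\beta/2-i}\|R\|_2=2^{-\beta/2}\|R\|_2 .
\]
Both $\|R\|_2^2=\E\tr a$ and $\|\Gamma\|_4^2=\|\tr s_J\|_2$ are at most $\sqrt r\,\|a\|_2$. The matrix $S=\E_\xi(\Gamma-\Gamma^>)^2$ is an everywhere PSD polynomial in $y$ of degree at most $2\beta=D$. By Cauchy--Schwarz,
\[
\|s_J-S\|_2\le\|\Gamma^>\|_4\big(2\|\Gamma\|_4+\|\Gamma^>\|_4\big)\le3\sqrt r\,2^{-\beta/2}\|a\|_2 .
\]
Since $\beta\ge8T$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
Set $a_0=a$. For $1\le t<2T$, define the bounded PSD function
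\[
a_t=\sum_{j\le J:\ 0\le t-2^j<T}e_j(a_{t-2^j}).
\]
For each $t<T$, apply Lemma \ref{split} to $a_t$, and then apply $P^{T-t}$ to both sides. On summing these identities, the terms $P^{2T-t}a_t$ with $1\le t<T$ cancel, which leaves
\begin{equation}\label{renew}
P^{2T}a=\sum_{t<T}P^{T-t}s(a_t)+\sum_{T\le t<2T}P^{2T-t}a_t .
\end{equation}
Let $\Theta=\sum_{t<2T}(6/5)^t\|a_t\|_2$. Parts (a) and (b) of the lemma give
\[
\Theta\le\|a\|_2+\Big(\frac{6}{5\sqrt2}+\sum_{j\ge1}\Big(\frac{6}{5e^2}\Big)^{2^j}\Big)\Theta\le\|a\|_2+0.9\,\Theta ,
\]
so $\Theta\le10\|a\|_2$. The second sum in \eqref{renew} thus has norm at most $10(5/6)^T\|a\|_2$.

The operator $P$ is a contraction and preserves the class of everywhere PSD polynomials of degree at most $D$. By part (c), the first sum is within $30\sqrt r\,2^{-4T}\|a\|_2$ of such a polynomial. Adding the two errors proves the theorem.
\end{proof}

\end{document}
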